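# Total Variation, Local Filters, and the Price of Monotony

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rudin–Osher–Fatemi (ROF) filter derives from an energy, and it is monotone: it preserves the pointwise order between images. We show that these two properties together limit the accuracy of edge denoising, whatever the energy. We consider images made of two unknown gray levels separated by a $C^\alpha$ graph ($\alpha>1$), observed on a sufficiently fine grid in white Gaussian noise of level $\varepsilon$. The minimax mean square error is then of order $\varepsilon^{2\alpha/(\alpha+1)}$. We prove that every monotone filter that is a gradient map has worst-case error at least $c\,\varepsilon^{8/7}$, even for sinusoidal edges. This applies to the minimizers and posterior means of submodular models of any order and range, convex or not. Up to a power of the logarithm of the grid size, the isotropic ROF filter attains this bound for $\alpha\ge4/3$ and the minimax rate for $\alpha\le4/3$, so it is optimal in its class. For monotone filters that need not be gradients, the barrier is $\varepsilon^{4/3}$. We build an explicit monotone local filter that attains it, and that attains the minimax rate for $\alpha\le2$.

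**Key words.** total variation, variational model, local filter, comparison principle, submodular energy, minimax rate

**AMS subject classifications.** 68U10, 62C20, 62H35

## 1. Introduction

A denoising method is expected to be both accurate and stable. The oldest test of accuracy is the restoration of an edge, and one of the most natural forms of stability is *monotony*:

$$v\le v'\quad\Longrightarrow\quad Tv\le Tv'. \tag{1}$$

Two families of methods provide monotone filters. The first consists of local filters built from positive averages, medians, minima, and maxima. The second consists of variational models, where $Tv$ minimizes

$$\tfrac12\|u-v\|^2+J(u) \tag{2}$$

and the regularizer is submodular, that is,

$$J(u\vee u')+J(u\wedge u')\le J(u)+J(u'). \tag{3}$$

The main example is the ROF model [23], in which $J$ is a multiple of the total variation (TV). Condition (3) also holds for nonlocal TV with fixed weights, and it underlies exact minimization by graph cuts [17]. Such models are known in practice to shrink shapes and contrasts, which has motivated the use of energies that violate (3) (see, e.g., [14]).

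Louchet and Moisan [20] connected the two families by turning the ROF model into a local filter. They identified monotony as a desirable property, and reported that the bilateral filter and nonlocal (NL) means generally lack it. They also observed that localization improves the bias-variance trade-off of the ROF model. This suggests two questions. Could a better energy remove the bias of TV without losing (1)? If not, can a local filter do what no energy can?

Existing results mostly concern one method at a time. For an edge of class $C^\alpha$ and a noise level $\varepsilon$, the minimax error is of order $\varepsilon^{2\alpha/(\alpha+1)}$ [18], and wedgelets and curvelets nearly attain it for $\alpha=2$ [4, 10]. In closely related models, linear and median filters give $\varepsilon^{2/3}$, a two-scale median gives $\varepsilon^{6/7}$ [2], and NL-means gives about $\varepsilon$ [3, 22]. For TV-denoising, an upper bound of order $\varepsilon$, up to logarithms, follows from [13], and better bounds hold for edges aligned with the grid [9] (see also [27] for pointwise bounds). Lower bounds for a whole class of filters are known in the linear case [22, 24]. We know of none for nonlinear monotone filters. The nearest analogues are deterministic: the order barriers of Godunov for monotone schemes [11] and of Korovkin for positive linear operators [19].

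In this paper we answer both questions for two-level images with one smooth edge, on a fine grid. The main result, stated in section 2, is that monotone variational filters benefit from the regularity of the edge up to $\alpha=4/3$ and no further, whereas general monotone filters benefit from it up to $\alpha=2$. Both barriers are derived in section 3 from one identity for the influence that pixels have on each other. In section 4 we show that the ROF filter reaches the first barrier, up to a logarithmic factor. In section 5 we build a local filter that reaches the second. Finally, section 6 exhibits highly repetitive textures that no monotone filter can denoise consistently.

## 2. How accurate can a monotone filter be?

### 2.1. Framework

The domain is the horizontally periodic unit square $\Omega=(\mathbb R/\mathbb Z)\times(0,1)$, cut into $n\times n$ pixels. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $X$ be the space of functions that are constant on each pixel, and $\Pi$ the orthogonal projection onto $X$. An image $f\in L^2(\Omega)$ is observed through

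$$v=\Pi f+\zeta,$$

where the pixel values of $\zeta$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=\varepsilon n$. Thus $\langle\zeta,w\rangle$ has variance $\varepsilon^2\|\Pi w\|^2$. A *filter* is a measurable map $T:X\to X$, which may depend on $\varepsilon$ and $n$. Its risk is

$$R(T,f)=\mathbb E\|T(\Pi f+\zeta)-f\|^2,\qquad R(T,\mathcal F)=\sup_{f\in\mathcal F}R(T,f).$$

Except in section 6, we assume that

$$0<\varepsilon<1\quad\text{and}\quad n\ge\varepsilon^{-4/3}. \tag{4}$$

This keeps the pixelization error of an edge, which is of order $1/n$, from hiding the rates under study. It means that the noise in a single pixel is large compared to the contrast. The limit $n\to\infty$ is the usual white noise model.

**Definition 1.** *A filter $T$ is* monotone *if it satisfies (1). It is* variational *if $T=\nabla\psi$ almost everywhere, for some locally Lipschitz function $\psi:X\to\mathbb R$. It has* range $\rho$ *if, for every $x$, the value $Tv(x)$ depends only on the restriction of $v$ to the ball of center $x$ and radius $\rho$.*

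Every filter has range 2. The next proposition collects known facts (see [12, 15, 25]) that show the scope of the definition.

**Proposition 1 (examples).**

(i) *Let $J:X\to\mathbb R\cup\{+\infty\}$ be any function, not identically $+\infty$. If $Tv$ minimizes (2) for every $v$, then $T$ is variational. It is monotone if $J$ satisfies (3) and $Tv$ is the unique, or the largest, minimizer.*

(ii) *Let $J:X\to\mathbb R$ be measurable and bounded below, and let $\tau>0$. If $Tv$ is the mean of the density proportional to $\exp(-\tau^{-1}(\frac12\|u-v\|^2+J(u)))$, then $T$ is variational. It is monotone if $J$ satisfies (3).*

*Proof.* (i) The function $\psi(v)=\max_u\,(\langle u,v\rangle-\frac12\|u\|^2-J(u))$ is finite and convex, and $Tv\in\partial\psi(v)$. Let $v\le v'$, $u=Tv$, and $u'=Tv'$. Replacing $(u,u')$ by $(u\wedge u',u\vee u')$ changes the sum of the two fidelity terms by $\langle(u-u')_+,v-v'\rangle\le0$. By (3), $u\vee u'$ is therefore a minimizer for $v'$, and $u\le u'$.

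(ii) Take $\psi(v)=\tau\log\int\exp(\tau^{-1}(\langle u,v\rangle-\frac12\|u\|^2-J(u)))\,du$. The Jacobian of $T$ is a positive multiple of the covariance matrix of the density. Its entries are nonnegative under (3), by the FKG inequality [15]. ∎

Item (ii) includes the posterior mean of the TV model [21] when TV is discretized with the $\ell^1$-norm of the gradient.

### 2.2. Main result

We use a periodic version of the Horizon class [10, 18], with unknown gray levels.

**Definition 2.** *Let $\alpha>1$ and $k=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha$ consists of the images*

$$f(x)=c_0+(c_1-c_0)\,\mathbb 1_{\{x_2<\varphi(x_1)\}},\qquad c_0,c_1\in[0,1], \tag{5}$$

*where $\varphi:\mathbb R/\mathbb Z\to[\frac14,\frac34]$ satisfies $|\varphi^{(i)}|\le1$ for $1\le i\le k$, and $|\varphi^{(k)}(t)-\varphi^{(k)}(t')|\le|t-t'|^{\alpha-k}$.*

Note that $\mathcal H^\alpha\subset\mathcal H^\beta$ for $1<\beta\le\min(\alpha,2)$. We set

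$$h_\alpha=\varepsilon^{2\alpha/(\alpha+1)},\qquad\text{so that}\quad h_{4/3}=\varepsilon^{8/7}\quad\text{and}\quad h_2=\varepsilon^{4/3}.$$

Unless otherwise stated, $c$, $C$, and $\varepsilon_0$ are positive constants that depend only on $\alpha$.

Every filter obeys the classical bound [18]

$$R(T,\mathcal H^\alpha)\ge c\,h_\alpha. \tag{6}$$

Indeed, add to $\varphi=\frac12$ any subset of $q=\lceil\varepsilon^{-2/(\alpha+1)}\rceil$ disjoint bumps of width $1/q$ and height $cq^{-\alpha}$. Each bump changes the image by a squared norm of order $q^{-\alpha-1}\le\varepsilon^2$, and Assouad's lemma [26] gives (6). It is also classical that least squares over a finite net of $\mathcal H^\alpha$ has risk $O(h_\alpha+1/n)$. That estimator is of the form (2), so being variational costs nothing by itself.

**Theorem 1 (the price of monotony).** *Let $\alpha>1$ and $\varepsilon\le\varepsilon_0$, and assume (4). Then*

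$$c\,h_{\min(\alpha,2)}\ \le\ \inf_{T\ \text{monotone}}R(T,\mathcal H^\alpha)\ \le\ C\,h_{\min(\alpha,2)}, \tag{7}$$

$$c\,h_{\min(\alpha,4/3)}\ \le\ \inf_{\substack{T\ \text{monotone}\\ \text{and variational}}}R(T,\mathcal H^\alpha)\ \le\ C\,h_{\min(\alpha,4/3)}\,(\log n)^4. \tag{8}$$

*The upper bound in (7) is attained by an explicit local filter, and the one in (8) by the isotropic ROF filter of section 4.*

For $C^2$ edges, a filter can thus have any two of the following properties, but not all three: being monotone, being variational, and having the minimax rate. Theorem 1 follows from (6), the inclusions between the classes, and Theorems 2, 3, and 4 below.

## 3. Two barriers

Both barriers already appear for a five-parameter family of images. For $\theta=(\theta_0,\theta_1,\theta_2)$, let

$$\varphi_\theta(t)=\theta_0+\theta_1\cos2\pi t+\theta_2\sin2\pi t.$$

For $0<a\le\frac1{16}$, let $\mathcal S_a$ be the set of images (5) with $\varphi=\varphi_\theta$, $|\theta_0-\frac12|\le\frac18$, and $|\theta_1|,|\theta_2|\le a$. Given $\alpha$, we have $\mathcal S_a\subset\mathcal H^\alpha$ when $a$ is small enough. In this section, constants depend only on $a$.

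**Theorem 2 (lower bounds).** *Assume (4), and let $T$ be a monotone filter.*

(i) *One has $R(T,\mathcal S_a)\ge c\,\varepsilon^{4/3}$.*

(ii) *If $T$ is variational, then $R(T,\mathcal S_a)\ge c\,\varepsilon^{8/7}$.*

(iii) *If $T$ is variational and has range $\rho\ge\varepsilon$, then $R(T,\mathcal S_a)\ge c\,\varepsilon^{8/7}\rho^{-1/7}$.*

No continuity, convexity, or invariance is assumed. Together with Theorem 3, item (iii) shows that a monotone variational filter needs long-range interactions to match the exponent of the ROF filter.

### 3.1. The influence kernel

We use an averaged version of the influence map of [20]. Define the mean output and the bias by

$$m(f)=\mathbb E\,T(\Pi f+\zeta),\qquad b(f)=f-m(f).$$

By Jensen's inequality, $\|b(f)\|^2\le R(T,f)$.

**Lemma 1.** *Assume that $R(T,f_0)<\infty$ for some $f_0$. Then $m$ is smooth on $L^2(\Omega)$, and its derivative at $f$ is the integral operator with kernel*

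$$K_f(x,y)=\varepsilon^{-2}\,\mathbb E\big[T(\Pi f+\zeta)(x)\,\zeta(y)\big].$$

*This kernel satisfies*

$$\varepsilon^2\iint K_f^2\le R(T,f). \tag{9}$$

*It is nonnegative if $T$ is monotone, and symmetric if $T$ is variational.*

*Proof.* The map $T$ is square integrable under the law of $\Pi f_0+\zeta$. The density of $\Pi f+\zeta$ with respect to this law is a smooth $L^2$-valued function of $f$. We may therefore differentiate under the expectation, which gives $K_f$.

The coordinates of $\zeta/\varepsilon$ in an orthonormal basis of $X$ are centered orthonormal random variables. By Bessel's inequality, $\varepsilon^2\int K_f(x,y)^2dy$ is at most the variance of $T(\Pi f+\zeta)(x)$. Integrating in $x$ gives (9).

If $T$ is monotone, so is $m$, and $K_f\ge0$. If $T=\nabla\psi$, then for any smooth compactly supported function $G$ on $X$,

$$\int T_i\,\partial_jG=-\int\psi\,\partial_i\partial_jG=\int T_j\,\partial_iG.$$

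By truncation and dominated convergence, the two outer terms remain equal when $G$ is the density of $\Pi f+\zeta$. This is the symmetry of $K_f$. ∎

### 3.2. An identity for moving edges

Fix a smooth function $g$ with $0\le g'\le\frac14$, such that $g=0$ on $(-\infty,-3]$, $g=1$ on $[3,\infty)$, and $g(t)=\frac12+\frac t4$ on $[-1,1]$. For $h>0$, consider the blurred edges

$$f_\theta(x)=g\Big(\frac{\varphi_\theta(x_1)-x_2}{h}\Big).$$

In the rest of this section $\partial_i=\partial/\partial\theta_i$ and $\square=\partial_1^2+\partial_2^2-\partial_0^2$. We put

$$p_\theta=\partial_0f_\theta\ge0,\qquad F_i(\theta)=\langle b(f_\theta),\partial_if_\theta\rangle.$$

**Lemma 2.** *Under the assumption of Lemma 1, one has $\square f_\theta=0$ and*

$$\partial_1F_1+\partial_2F_2-\partial_0F_0=S(\theta), \tag{10}$$

*where*

$$S(\theta)=\iint K_{f_\theta}(x,y)\,p_\theta(x)\,p_\theta(y)\,\big(1-\cos2\pi(x_1-y_1)\big)\,dx\,dy.$$

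*Proof.* By Lemma 1,

$$\partial_iF_i=\langle b(f_\theta),\partial_i^2f_\theta\rangle+\|\partial_if_\theta\|^2-\iint K_{f_\theta}(x,y)\,\partial_if_\theta(x)\,\partial_if_\theta(y)\,dx\,dy.$$

On any function of $\varphi_\theta(x_1)$, the operators $\partial_1$ and $\partial_2$ act as $\cos(2\pi x_1)\,\partial_0$ and $\sin(2\pi x_1)\,\partial_0$. Hence $\square f_\theta=0$ and $(\partial_1f_\theta)^2+(\partial_2f_\theta)^2=(\partial_0f_\theta)^2$. The first two terms cancel in (10), and the third terms add up to $S$. ∎

When $K\ge0$, the quantity $S$ measures how far the filter averages along the edge. It is analogous to the second variation of a nonlocal perimeter (see [7] for submodular perimeters). We shall see that removing the noise forces $S$ to be large, while (10) bounds its average in terms of the bias.

### 3.3. Proof of Theorem 2

Let $r^2=R(T,\mathcal S_a)>0$, and take

$$h=(256\,r)^2.$$

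We may assume that $h\le1/100$. Otherwise $r^2\ge c\ge c\,\varepsilon$, which implies all three claims. Let $\chi\ge0$ be a smooth function of $\theta$, depending only on $a$, such that

- $\chi$ is supported in $\{|\theta_0-\frac12|\le\frac3{32},\ |\theta_1|,|\theta_2|\le a\}$;
- $\chi=1$ on $\{|\theta_0-\frac12|\le\frac1{16},\ |\theta_1|,|\theta_2|\le\frac a2\}$.

In the first three steps $(\theta_1,\theta_2)$ is fixed. We write $s=\theta_0$, abbreviate $f_\theta$ and $p_\theta$ as $f_s$ and $p_s$, and set $H_s=\mathbb 1_{\{x_2<\varphi_\theta(x_1)\}}$.

*Step 1: the filter is accurate on blurred edges.* For $t\in[0,1]$ and $\theta\in\operatorname{supp}\chi$,

$$tH_{s-3h}\le tf_s\le tH_{s+3h}.$$

The two outer images belong to $\mathcal S_a$ and differ on a set of area at most $6h$. With the same noise added, the three outputs of $T$ are in the same order. The error on $tf_s$ is thus bounded pointwise by the sum of the two outer errors and the indicator of that set. Hence

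$$R(T,tf_\theta)^{1/2}\le2r+\sqrt{6h}\le Cr. \tag{11}$$

*Step 2: the output follows the edge.* Let

$$Q(\theta)=\iint K_{f_\theta}(x,y)\,p_\theta(x)\,p_\theta(y)\,dx\,dy=\int p_s(x)\,\partial_sm(f_s)(x)\,dx.$$

The last integrand is nonnegative. We claim that

$$\int_{|s-1/2|\le1/16}Q\,ds\ge\frac1{512\,h}. \tag{12}$$

Let $s_x$ be the value of $s$ for which the edge passes through $x$. The band $U=\{x:|s_x-\frac12|\le\frac1{32}\}$ has area $\frac1{16}$. Since $p_s(x)=1/(4h)$ for $|s-s_x|\le h$, the left-hand side of (12) is at least

$$\frac1{4h}\int_U\big(m(f_{s_x+h})(x)-m(f_{s_x-h})(x)\big)\,dx. \tag{13}$$

For $s'\in(s_x,s_x+\frac h2)$, we have $f_{s_x+h}\ge\frac58H_{s'}$ everywhere, and $H_{s'}(x)=1$. By monotony, and after averaging over $s'$,

$$m(f_{s_x+h})(x)\ge\frac58-\frac2h\int_{s_x}^{s_x+h/2}\big|b(\tfrac58H_{s'})(x)\big|\,ds'.$$

The pairs $(x,s')$ involved, with $x\in U$, form a set of measure $h/32$, and $\|b(\frac58H_{s'})\|\le r$ for each $s'$. By the Cauchy–Schwarz inequality, the subtracted term has integral over $U$ at most $r/\sqrt h=1/256$.

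Similarly, for $s'\in(s_x-\frac h2,s_x)$, we have $f_{s_x-h}\le\frac38+\frac58H_{s'}$ and $H_{s'}(x)=0$. Hence $m(f_{s_x-h})(x)$ is at most $\frac38$ plus a term whose integral over $U$ is at most $1/256$. The integral in (13) is therefore at least $\frac1{64}-\frac2{256}=\frac1{128}$, which proves (12).

*Step 3: influence must spread along the edge.* For each $x_1$ we have $\int p_\theta^2\,dx_2\le1/(4h)$. Let $|x_1-y_1|$ denote the distance in $\mathbb R/\mathbb Z$. By (9), (11), and the Cauchy–Schwarz inequality, for any $\ell>0$,

$$\iint_{|x_1-y_1|\le\ell}K_{f_\theta}(x,y)\,p_\theta(x)\,p_\theta(y)\,dx\,dy\le C\,\frac r\varepsilon\,\frac{\sqrt\ell}h.$$

Choose $\ell=c\,\varepsilon^2/r^2$, with $c$ so small that the right-hand side is at most $1/(128h)$. We have $K\ge0$, and $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$. Hence

$$S\ge0\qquad\text{and}\qquad S\ge8\ell^2\Big(Q-\frac1{128\,h}\Big).$$

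Integrating in $s$ with (12), and then in $(\theta_1,\theta_2)$, we obtain

$$\int S\chi\,d\theta\ge c\,\frac{\ell^2}h\ge c\,\frac{\varepsilon^4}{r^6}. \tag{14}$$

*Step 4: one integration by parts.* By (11), $|F_i|\le Cr\|p_\theta\|\le Cr/\sqrt h\le C$ on the support of $\chi$. Integrating (10) against $\chi$ gives $\int S\chi\le C$. With (14), we get $r^6\ge c\,\varepsilon^4$, which is (i).

*Step 5: a second integration by parts.* Assume that $T$ is variational. The derivative of $b$ is then symmetric, so $b$ is the gradient of

$$M(f)=\int_0^1\langle b(tf),f\rangle\,dt.$$

Let $\Phi(\theta)=M(f_\theta)$. Then $F_i=\partial_i\Phi$, and (10) becomes $\square\Phi=S$. By (11), $|\Phi|\le Cr$ on the support of $\chi$. Hence

$$\int S\chi\,d\theta=\int\Phi\,\square\chi\,d\theta\le Cr.$$

With (14), we get $r^7\ge c\,\varepsilon^4$, which is (ii).

Assume moreover that $T$ has range $\rho\ge\varepsilon$. Let $\mathbb 1$ be the constant image, and set

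$$\tilde\Phi(\theta)=\int_0^1\langle b(tf_\theta)-b(t\mathbb 1),f_\theta\rangle\,dt.$$

Since $\square f_\theta=0$, we still have $\square\tilde\Phi=S$. The product $(b(tf_\theta)-b(t\mathbb 1))f_\theta$ vanishes at $x$ if $f_\theta(x)=0$. It also vanishes if $f_\theta=1$ on all the pixels that meet the ball of center $x$ and radius $\rho$. As $1/n\le\rho$, it is supported in a band of area at most $C(\rho+h)$.

Because $t\mathbb 1\in\mathcal S_a$, we get $|\tilde\Phi|\le Cr\sqrt{\rho+r^2}$, and the same argument gives $r^7\sqrt{\rho+r^2}\ge c\,\varepsilon^4$. This proves (iii) if $r^2\le\rho$. Otherwise, $r^2>\rho\ge\varepsilon\ge\varepsilon^{8/7}\rho^{-1/7}$. ∎

*Remark.* Step 5 explains the loss of contrast of these models. Averaging along an edge with nonnegative weights gives the edge a tension. When the filter derives from a potential, the same tension acts on the gray levels, through the path $t\mapsto tf_\theta$.

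## 4. Optimality of total variation among monotone variational filters

Let $TV(u)=\int_\Omega|Du|$ be the isotropic total variation on the continuous domain (see [1] for the properties of $BV$ functions used below). For $v\in X$, we define

$$T_\lambda v=\Pi u,\qquad\text{where }u\in L^2(\Omega)\text{ minimizes }\ \tfrac12\|u-v\|^2+\lambda\,TV(u). \tag{15}$$

Since $TV$ satisfies (3), the argument of Proposition 1(i) shows that $T_\lambda$ is monotone. It is variational, because $T_\lambda v$ minimizes (2) on $X$ for the regularizer

$$J(w)=\min\{\lambda\,TV(u)+\tfrac12\|u-w\|^2:\ \Pi u=w\}.$$

**Theorem 3 (risk of the ROF filter).** *Let $1<\alpha\le4/3$ and $\varepsilon\le\varepsilon_0$, and assume (4). There is a constant $C_1$, depending only on $\alpha$, such that for $\lambda=C_1h_\alpha^{2/\alpha-1}(\log n)^{3/2}$,*

$$R(T_\lambda,\mathcal H^\alpha)\le C\,h_\alpha(\log n)^4.$$

The proof combines two standard tools: a dual certificate, as in [6], and a multiscale bound on the noise. Here the certificate is smoothed more and more with the distance to the edge, and the noise is averaged on cells elongated along the edge.

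*Proof.* Write $h=h_\alpha$, $\gamma=(\alpha-1)/\alpha\le\frac14$, and $\delta=h^\gamma$. We have

$$\varepsilon\delta^{-1/2}=h/\delta\le\sqrt h,\qquad h^{2/\alpha-1}=h/\delta^2,\qquad 1/n\le h\le\tfrac14. \tag{16}$$

Let $f$ be given by (5). Replacing $(f,\zeta)$ by $(1-f,-\zeta)$ if necessary, we assume that $c_1\ge c_0$.

*Step 1: an approximate certificate.* Let $d(x)=\varphi(x_1)-x_2$ and $\nu=\nabla d/|\nabla d|$. This unit vector depends only on $x_1$, and $|\nu(t)-\nu(t')|\le|t-t'|^{\alpha-1}$. Let $\nu_\eta$ be its convolution with a fixed smooth probability density, rescaled to be supported in $[-\eta,\eta]$. Then $|\nu_\eta|\le1$, and

$$|\nu_\eta-\nu|\le\eta^{\alpha-1},\quad|\partial_{x_1}\nu_\eta|\le C\eta^{\alpha-2},\quad1-\nu\cdot\nu_\eta\le\eta^{2\alpha-2},\quad|\nu\cdot\partial_\eta\nu_\eta|\le C\eta^{2\alpha-3}. \tag{17}$$

The last two bounds use $1-\nu(t)\cdot\nu(t')=\frac12|\nu(t)-\nu(t')|^2$.

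Let $s(x)=|d(x)|+h\le1$ and $\eta(x)=s(x)^{1/\alpha}$, and define

$$z(x)=(1-5|d(x)|)_+\,\big(1-s(x)^{2\gamma}\big)\,\nu_{\eta(x)}(x_1).$$

This field is Lipschitz, satisfies $|z|\le1$, and vanishes near the top and bottom of $\Omega$. The gradient of its scalar factor is $O(s^{2\gamma-1})$. The gradient of $\eta$ is parallel to $\nu$ and has norm at most $C\eta/s$. Hence (17) gives $|\operatorname{div}z|\le Cs^{2\gamma-1}$. Since $4\gamma\le1$,

$$\|\operatorname{div}z\|^2\le C\int_h^1s^{4\gamma-2}\,ds\le C\,\frac{\delta^4}h\log n. \tag{18}$$

For $u\in BV(\Omega)$, set

$$B(u)=TV(u)-\int z\cdot Du=TV(u)+\langle u,\operatorname{div}z\rangle\ge0.$$

On the edge we have $s=h$, so (17) gives $B(f)\le C\delta^2$.

*Step 2: $B$ controls variations along the edge.* The map

$$Y(y)=\big(y_1,\ y_2+(\varphi(y_1)-\tfrac12)\sin\pi y_2\big)$$

is a $C^1$ diffeomorphism of $\Omega$. Its differential and the inverse of its differential are uniformly bounded, and it sends $\{y_2=\frac12\}$ onto the edge. The vector field $e=(\partial_{y_1}Y)\circ Y^{-1}$ satisfies $|e|\le\sqrt2$ and $|e\cdot\nu|\le C|d|\le Cs^\gamma$. In particular, $e\cdot Df=0$.

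Let $\xi$ be a unit vector, and choose $\xi'=\pm\xi$ such that $\xi'\cdot\nu_\eta\ge0$. Then

$$1-z\cdot\xi\ge\max\big(s^{2\gamma},\,1-\xi'\cdot\nu_\eta\big)\ge\max\big(s^{2\gamma},\,\tfrac12|\xi'-\nu_\eta|^2\big).$$

It follows that

$$|e\cdot\xi|\le C\big(|\xi'-\nu_\eta|+s^\gamma\big)\le C\sqrt{1-z\cdot\xi}\le C\Big(\delta+\frac{1-z\cdot\xi}\delta\Big).$$

Taking for $\xi$ the direction of $Du$ and integrating against $|Du|$, we get

$$\int|e\cdot Du|\le C\big(\delta\,TV(u)+B(u)/\delta\big). \tag{19}$$

*Step 3: the noise.* For $j\ge0$, cut $\Omega$ into rectangles of width $2^{-j}$ and height $2^{-j}/\lceil1/\delta\rceil$. Let $P_j$ be the operator that averages over their images under $Y$. These partitions are nested.

On a rectangle with sides $l_1,l_2$, a $BV$ function $w$ is within $l_1\int|D_1w|+l_2\int|D_2w|$ of a constant in $L^1$-norm. Moreover, the mean is the best constant up to a factor 2. Transporting this by $Y$ gives

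$$\|w-P_jw\|_{L^1}\le C2^{-j}\Big(\int|e\cdot Dw|+\delta\,TV(w)\Big).$$

From now on, $u$ is the minimizer in (15) and $w=u-f$. By the definition of $B$,

$$TV(u)-TV(f)=B(u)-B(f)-\langle w,\operatorname{div}z\rangle. \tag{20}$$

Using (19), (20), $e\cdot Df=0$, and $TV(f)\le C$, we obtain

$$\|w-P_jw\|_{L^1}\le C\,\frac{2^{-j}}\delta\,G,\qquad G=B(u)+\delta^2+\|\operatorname{div}z\|\,\|w\|. \tag{21}$$

Let $j_0=\lceil\log_2n\rceil$. A union bound over $O(n^3)$ Gaussian variables shows that, with probability at least $1-n^{-8}$,

$$\|P_j\zeta\|_\infty\le C\varepsilon2^j\delta^{-1/2}\sqrt{\log n}\quad(0\le j\le j_0),\qquad\|\zeta\|_\infty\le C\varepsilon n\sqrt{\log n}.$$

Consider the telescoping sum

$$\langle\zeta,w\rangle=\langle P_0\zeta,w\rangle+\sum_{j<j_0}\langle P_{j+1}\zeta,\,w-P_jw\rangle+\langle\zeta,\,w-P_{j_0}w\rangle.$$

On the above event, (16) and (21) give, for some constant $C_1$,

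$$\langle\zeta,w\rangle\le C\sqrt{h\log n}\,\|w\|+C_1\frac h{\delta^2}(\log n)^{3/2}\,G. \tag{22}$$

The constant $C_1$ does not depend on $\lambda$. We use it in the definition of $\lambda$, so the last term equals $\lambda G$.

*Step 4: conclusion.* The optimality of $u$ implies that

$$\|w\|^2+\lambda\big(TV(u)-TV(f)\big)\le\langle\zeta+\Pi f-f,\,w\rangle.$$

Insert (20) and (22), and use $\|\Pi f-f\|^2\le C/n\le Ch$. The terms $\lambda B(u)$ cancel, and we are left with

$$\|w\|^2\le\big(C\sqrt{h\log n}+2\lambda\|\operatorname{div}z\|\big)\|w\|+C\lambda\delta^2.$$

By (18), $\|w\|^2\le Ch(\log n)^4$, and the same bound follows for $\|\Pi u-f\|^2$.

Outside the event, we use $\|u\|\le\|v\|\le1+\|\zeta\|$ and $\mathbb E\|\zeta\|^4\le3n^4$. By the Cauchy–Schwarz inequality, the contribution to the risk is at most $Cn^{-2}\le Ch$. ∎

## 5. A monotone local filter with the minimax rate

The local TV-filter of [20] processes each neighborhood separately and keeps only the central value. Nothing in such a construction forces the influence kernel to be symmetric, and we now exploit this freedom.

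Our filter is a maximum of minima of directional averages. Related expressions appear in morphological schemes [5] and in a representation of TV-denoising itself [8], and directional windows of adaptive length are used in [16]. The point of the present construction is a family of sectors that needs no data-driven selection rule, since such a rule could break monotony.

### 5.1. Definition

Directions are indexed by $\beta\in\mathbb R/\mathbb Z$, with $e_\beta=(\cos2\pi\beta,\sin2\pi\beta)$. A *dyadic arc* is an arc $[i2^{-j},(i+1)2^{-j}]$. A *large arc* with *excess* $t\in[\frac1n,\frac18]$ is a closed arc $\Theta$ of length $\frac12+t$. To such an arc we associate the set

$$\mathcal W(\Theta)=\big\{I\subset\Theta\text{ dyadic}:\ |I|\ge t/16,\ \ |I|\le\operatorname{dist}(I,\Theta^c)\le8|I|\big\}.$$

It contains at most 16 arcs of each length.

**Lemma 3.** *For any two large arcs $\Theta$ and $\Theta'$, the sets $\mathcal W(\Theta)$ and $\mathcal W(\Theta')$ have a common element.*

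*Proof.* Let $t,t'$ be the excesses. The set $\Theta\cap\Theta'$ has measure at least $t+t'$ and at most two components. One of them, $\Gamma$, thus has length at least $(t+t')/2$. The middle half of $\Gamma$ contains a dyadic arc $I$ with $|\Gamma|/8<|I|\le|\Gamma|/4$. Then $|I|\ge\max(t,t')/16$, and $I$ is at distance at least $|I|$ from the complements of $\Theta$ and $\Theta'$.

If $\Gamma$ shares an endpoint with $\Theta$, then $\operatorname{dist}(I,\Theta^c)\le|\Gamma|\le8|I|$. Otherwise $\Gamma=\Theta'$, and the same bound holds because $|\Gamma|>\frac12$. The argument for $\Theta'$ is symmetric. ∎

Fix $\alpha\in(1,2]$ and a radius $\rho\le\frac18$, and set

$$L(t)=\min\big(\rho,\,t^{1/(\alpha-1)}\big),\qquad\Sigma_I=\{re_\beta:\ \beta\in I,\ 0<r<L(|I|)\}.$$

Narrow sectors are thus short. Images are extended by symmetry across the top and bottom of $\Omega$, and $A_Iv(x)$ denotes the mean of $v$ over $x+\Sigma_I$.

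**Definition 3 (sector filter).** *On the pixel with center $x$, we set*

$$Nv=\max_{\Theta\ \text{large}}\ \min_{I\in\mathcal W(\Theta)}A_Iv(x).$$

Only finitely many sets $\mathcal W(\Theta)$ occur. The filter $N$ is monotone, has range $\rho+1/n$, and commutes with increasing affine changes of gray levels. It satisfies the local comparison principle of [20]: its output lies between the local minimum and the local maximum of $v$. By Lemma 3, for *every* large arc $\Theta$,

$$\min_{I\in\mathcal W(\Theta)}A_Iv(x)\ \le\ Nv(x)\ \le\ \max_{I\in\mathcal W(\Theta)}A_Iv(x). \tag{23}$$

In the analysis, we may therefore choose $\Theta$ with full knowledge of the clean image.

### 5.2. Risk

**Theorem 4 (risk of the sector filter).** *Let $1<\alpha\le2$ and $\varepsilon\le\varepsilon_0$, and assume (4). If $\varepsilon^{1/(\alpha+1)}\le\rho\le\frac18$, then $R(N,\mathcal H^\alpha)\le C\,h_\alpha$.*

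For $\rho=\frac18$, the filter does not depend on the noise level.

*Proof.* Let $h=h_\alpha$, $\ell=h^{1/\alpha}$, $\delta=h/\ell$, and $\omega(t)=tL(t)$. Until the last line we use only $\rho\ge\ell$. We have

$$\varepsilon^2=h\ell,\qquad L(\delta)=\ell,\qquad\omega(\delta)=h\ge1/n.$$

Let $d(x)=\varphi(x_1)-x_2$ as before. Fix a pixel center $x$ and $t\in[\delta,\frac18]$. We treat the case $d(x)\ge0$; the other is identical with $-d$ in place of $d$. Let $\Theta$ be the large arc with excess $t$ centered on the direction $\beta_0$ of $\nabla d(x)$.

*Step 1: the sectors avoid the edge.* Let $I\in\mathcal W(\Theta)$ and $y=x+re_\beta\in x+\Sigma_I$. We have $|\beta-\beta_0|\le\frac14+\frac t2-|I|$ and $r^{\alpha-1}\le|I|$. Taylor's formula gives

$$d(y)\ge d(x)+r\,|\nabla d(x)|\,\sin\big(2\pi(|I|-\tfrac t2)\big)-r|I|,$$

where $1\le|\nabla d|\le\sqrt2$. If $|I|\ge t$, the sine is at least $2|I|$, so $d(y)\ge d(x)$. If $|I|<t$, the sine is at least $-\pi t$ and $r\le L(t)$, so $d(y)\ge d(x)-6\omega(t)$.

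Suppose that $d(x)\ge9\omega(t)$. Then $d\ge3/n$ on all the sectors. Since $d$ varies by at most $2/n$ in a pixel, every pixel that meets a sector lies on the same side of the edge as $x$. The reflected copies of the edge are out of reach, because $\rho\le\frac18$. Hence $A_I\Pi f(x)=f(x)$, and (23) shows that on the pixel of $x$,

$$|Nv-f|\le Z_t:=\max_{I\in\mathcal W(\Theta)}|A_I\zeta(x)|. \tag{24}$$

Without any condition on $d(x)$, we still have $|Nv-f|\le1+Z_t$.

*Step 2: the noise.* The variance of $A_I\zeta(x)$ is at most $2\varepsilon^2/|\Sigma_I|$, where the factor 2 accounts for the symmetric extension. We have $|\Sigma_I|=\pi|I|L(|I|)^2$. Summing over the dyadic lengths $|I|\ge t/16$ gives

$$\mathbb EZ_t^2\le\frac{C\varepsilon^2}{t\,L(t)^2}. \tag{25}$$

*Step 3: summation over pixels.* Let $t_k=2^k\delta$ for $0\le k\le k_0$, where $\frac1{16}<t_{k_0}\le\frac18$. We sort the pixels according to the value of $|d|$ at their center.

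- Those with $|d|<9h$ have total area at most $Ch$. Since $\mathbb EZ_\delta^2\le C$, they contribute at most $Ch$ to the risk.
- Those with $9\omega(t_k)\le|d|<9\omega(t_{k+1})$, where $k<k_0$, have total area at most $C\omega(t_k)$. By (24) and (25), they contribute at most $C\varepsilon^2/L(t_k)$.
- On each remaining pixel, the mean square error is at most $C\varepsilon^2/\rho^2$.

Finally, $\sum_k1/L(t_k)\le C/\ell+C\rho^{-1}\log(1/\rho)$, so that

$$R(N,f)\le C\Big(h+\frac{\varepsilon^2\log(1/\rho)}\rho+\frac{\varepsilon^2}{\rho^2}\Big). \tag{26}$$

The assumption on $\rho$ reads $\rho^2\ge\ell$, and the right-hand side is then at most $Ch$. ∎

### 5.3. Piecewise smooth images

The gap between the two barriers persists when the gray levels vary. Let $\mathcal C$ be defined like $\mathcal H^2$, except that $c_0,c_1:\Omega\to[0,1]$ are functions whose first and second derivatives are bounded by 1. Theorem 2 applies to $\mathcal C$, since $\mathcal C\supset\mathcal H^2$.

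**Proposition 2.** *If $\varepsilon\le\varepsilon_0$ and (4) holds, there is a monotone filter $T$ with range $2\varepsilon^{1/3}$ such that $R(T,\mathcal C)\le C\varepsilon^{4/3}$.*

*Proof.* Let $[y;z]_\tau$ be the median of $z-\tau$, $y$, and $z+\tau$. It is nondecreasing in $y$ and $z$, and for any real $\mu$,

$$|[y;z]_\tau-\mu|\le\max(|y-\mu|,\ |z-\mu|-\tau),\qquad|[y;z]_\tau-\mu|\le|z-\mu|+\tau. \tag{27}$$

Take $N$ with $\alpha=2$ and $\rho=\varepsilon^{1/2}$. Let $A_0$ and $A_1$ be the means over the discs of radii $\varepsilon^{1/3}$ and $\varepsilon^{4/9}$ around the pixel center. We set

$$Tv=\big[\,[A_0v;A_1v]_{\tau_1};\ Nv\,\big]_{\tau_2},\qquad\tau_1=\varepsilon^{1/2},\quad\tau_2=\varepsilon^{4/9}.$$

For $f\in\mathcal C$, the bound (24) holds with an extra term $C\rho$. Let $\Delta$ be the distance from the pixel center to the union of the edge and the two borders.

Assume first that $\Delta\ge2\varepsilon^{4/9}$. The error of $A_1v$ has Gaussian tails at scale $\varepsilon^{5/9}$, and that of $Nv$ at scale $\varepsilon^{1/2}$. Their excesses over $\tau_1$ and $\tau_2$, respectively, thus have second moments $O(\varepsilon^2)$. If $\Delta\ge2\varepsilon^{1/3}$, then $A_0v$ has mean square error $O(\varepsilon^{4/3})$, and by (27) so does $Tv$. If $\Delta<2\varepsilon^{1/3}$, then (27) gives a mean square error $O(\tau_1^2)=O(\varepsilon)$, on a set of area $O(\varepsilon^{1/3})$.

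The pixels with $\Delta<2\varepsilon^{4/9}$ have area $O(\varepsilon^{4/9})$, and on them $|Tv-f|\le|Nv-f|+\tau_2$. Restricting the summation that led to (26) to these pixels, we bound their contribution by

$$C\Big(\varepsilon^{4/3}+\frac{\varepsilon^2\log(1/\rho)}\rho+\varepsilon^{4/9}\Big(\frac{\varepsilon^2}{\rho^2}+\rho^2+\tau_2^2\Big)\Big)\le C\varepsilon^{4/3}.\qquad∎$$

## 6. Monotony and replicas

Patch-based methods such as NL-means and TV-means [20] rely on the presence of many replicas of each patch. We show that when replicas can occur at arbitrary positions, a method that uses them fully cannot be monotone.

We drop (4) and fix the pixel noise $\sigma$. Cut the grid into $q=(n/k)^2\ge4$ tiles of $k\times k$ pixels. Let $\mathcal M$ be the set of $\{0,1\}$-valued images of $X$ in which every tile pattern that occurs does so at least $\lfloor q/2\rfloor$ times. There are at most $2^{q+2k^2}$ such images. Least squares over $\mathcal M$ therefore has risk $O(\sigma^2(k^{-2}+q^{-1}))$, which tends to 0 as $k,q\to\infty$.

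**Proposition 3.** *For all $k$ and $q\ge4$, every monotone filter satisfies*

$$R(T,\mathcal M)\ge\frac1{12\,(1+e^{1/\sigma^2})}.$$

*Proof.* We define two random images in $\mathcal M$. The image $f$ carries a uniformly random binary pattern on a uniformly random set of $\lfloor q/2\rfloor$ tiles, and equals 0 elsewhere. The image $f'$ is built in the same way, but equals 1 elsewhere.

Fix a pixel $x$. Condition $f$ on the event that the tile of $x$ is selected and $f(x)=1$. Condition $f'$ on the event that this tile is selected and $f'(x)=0$. Each event has probability at least $\frac16$. The two conditional laws can be coupled so that the selected sets share only this tile, and the patterns differ only at $x$. Then $f\le f'+\mathbb 1_x$.

Let $e$ and $e'$ be the root mean square errors of $T$ at $x$, for the images $f$ and $f'$. Using monotony, and then the Cauchy–Schwarz inequality with the Gaussian likelihood ratio, we get

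$$1-e\le m(f)(x)\le m(f'+\mathbb 1_x)(x)\le\exp\big(1/(2\sigma^2)\big)\,e'.$$

Hence $e^2+e'^2\ge1/(1+\exp(1/\sigma^2))$. Averaging over the coupling, removing the conditioning, and averaging over $x$ gives the result. ∎

## 7. Conclusion

We determined the exponent of the best possible error for monotone denoising of a two-level image with a smooth edge, on a fine grid. Among monotone variational filters it saturates at $8/7$, and total variation attains it. In this setting, no submodular energy or prior can improve the worst-case error of the ROF filter by more than a logarithmic factor. Reaching the minimax rate for $C^2$ edges requires giving up either the comparison principle or the energy, and the sector filter shows that it is enough to give up the energy.

Several questions remain open. We do not know whether a logarithmic factor is needed in (8), nor whether a monotone variational filter attains the exponent $8/7$ on the class $\mathcal C$. The TV flow and the monotone versions of the local TV-filter of [20] need not be gradient maps, so our results give only the $\varepsilon^{4/3}$ barrier for them. It would be of particular interest to know whether preserving the image average, as the TV flow does, already prevents a monotone filter from reaching the minimax rate.
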